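# What a Blank Card Is Worth: Minimax Ranking Rates, up to Logarithms, for Deck-of-cards-based Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Deck-of-cards-based Ordinal Regression (DOR), a Decision Maker (DM) ranks a few alternatives and separates them with blank cards, and an additive value function is fitted to the answers. Existing guarantees concern the prediction of these answers. We determine, up to logarithmic factors, the worst-case error of the ranking itself. The marginal value functions are arbitrary monotone functions of total range $M$, the $m$ criteria may be dependent in any way, and each of $T$ sessions shows $k$ random alternatives.

We make three assumptions. Values have a bounded density, bounded away from zero on the interval where the ranking is evaluated. Perception noise has a known level $\sigma$ and a known smooth, symmetric, log-concave law. The unknown card scale is common to all sessions, covers a typical gap, and gives each card a worth within a constant factor of a known $h$.

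With $n=Tk$, $D=M\sqrt m$ and $r=k+1/h$, a convex programme misorders a fraction of pairs that is at most
$$\frac Dn+\Big(\frac{D}{nr}\Big)^{1/2}+\Big(\frac{D\sigma(\sigma+1/r)}{n}\Big)^{1/3}$$
up to logarithms. A matching lower bound holds for $m\ge3$, $M\ge6$, decks of at most $n$ cards and sufficiently many sessions. For a consistent DM and fixed $k$, fine enough cards thus improve the rate from $T^{-1/2}$ to $T^{-1}$. Once $h\le\sigma+D/n$, neither an adaptive choice of subsets nor numerical scores of polynomial precision can improve the worst-case rate by more than logarithms.

## 1. Introduction

Multiple Criteria Decision Aiding (MCDA) builds rankings of alternatives that are described by several criteria. In ordinal regression, the Decision Maker (DM) judges some reference alternatives as a whole, and an additive value function is inferred from these judgements (Jacquet-Lagrèze and Siskos, 1982). Robust Ordinal Regression admits all monotone marginal value functions (Greco et al., 2008) and can include statements on the intensity of preference (Figueira et al., 2009). Blank cards, long used for weighting criteria (Figueira and Roy, 2002), are a convenient way to collect such statements. They are the basis of the Deck-of-cards-based Ordinal Regression (DOR) of Barbati et al. (2024), extended by Corrente et al. (2025).

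Following the probabilistic approaches of Ru et al. (2022) and Grillo et al. (2025), Grillo and Zappalà (2026) introduced B-DOR. It spreads the elicitation over short sessions and learns the thresholds by which the DM converts value differences into cards. They prove regret bounds for predicting the answers, and point out that these bounds do not cover the recovery of the ranking. The questions that an analyst faces are studied there by simulation or left for future work. How many sessions does an accurate ranking require? How much do the cards add, and how many should be allowed? Are large sessions better than many small ones? Should the subsets be chosen actively?

Statistical theory answers related questions for other models. For a finite list of items, Shah et al. (2016) compare pairwise comparisons with scores, and Hajek et al. (2014) give minimax rates for partial rankings. Villemaud et al. (2025) study ratings with unknown user thresholds. For graded comparisons, Liu et al. (2024) show that a finer unbiased scale does not increase a Rademacher complexity, and Afsharrad et al. (2026) fit threshold models. Xu et al. (2025) show that discarding the grades can help a counting algorithm. Monotone additive regression from numerical responses is treated by Mammen and Yu (2007).

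The closest rates concern linear models in dimension $d$. With binary answers, Gaussian features and noise level $\sigma\le1$, accuracy $\varepsilon$ requires about $d(\sigma+\varepsilon)/\varepsilon^2$ observations (Hsu and Mazumdar, 2024). Without noise, the optimal error under a known quantiser is inversely proportional to its number of levels (Chen and Yuan, 2024). Both effects appear in our rate, with $D/\varepsilon$ in the role of $d$. Those results do not apply to DOR, where the value function is nonparametric, the thresholds are unknown, and the DM's own noisy ranking decides which pairs receive cards. We know of no earlier minimax analysis of this protocol.

Under the three assumptions of Section 2 on values, noise and card scale, the contributions are the following.

- *A ranking guarantee for general additive value functions* (Sections 3.1–3.3). A convex programme, S-DOR, attains the rate displayed in the abstract up to logarithms. It needs neither the thresholds nor the distribution of the performances.
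- *A matching lower bound* (Section 3.4). Under the mild restrictions of Theorem 3.2, no method does better in the worst case, apart from logarithms, even if it is told both. A second bound covers adaptive subsets and numerical scores of polynomial precision.
- *The effect of each elicitation factor* (Section 4). For a precise DM whose deck is fitted to the gaps, the number of sessions needed falls linearly in the number of cards and quadratically in the session size. The gain from cards stops when one card is worth about as much as the noise level plus the target error.

Section 2 sets out the model. Section 3 presents the method and the two theorems, Section 4 interprets them, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Structure and background

### 2.1 Value functions and ranking error

An alternative $a$ is identified with its performances $(g_1(a),\dots,g_m(a))\in\mathbb R^m$. Alternatives are drawn from an unknown distribution $P$, under which the criteria may be discrete or continuous and arbitrarily dependent. For $M\ge1$, let $\mathcal U_M$ be the class of value functions
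$$V(a)=\sum_{j=1}^m u_j(g_j(a)),\qquad u_j\text{ non-decreasing},\qquad\sum_{j=1}^m(\sup u_j-\inf u_j)\le M .$$
The DM's value function is some $U\in\mathcal U_M$. Throughout, $\kappa\ge4$ is a fixed integer.

**Assumption 1 (Spread of values).** For $a\sim P$, the value $U(a)$ has a density that is at most $\kappa$ on $\mathbb R$ and at least $1/\kappa$ on $[0,1]$.

The interval $[0,1]$ fixes the origin and the unit of value. For a bell-shaped distribution it can represent any central range. The *ranking error* of $V$ is
$$\operatorname{err}(V)=\Pr\big(0\le U(b)<U(a)\le1,\ V(a)\le V(b)\big),$$
where $a,b\sim P$ are new independent alternatives. If all values lie in $[0,1]$ and $V$ has no ties, $2\operatorname{err}(V)$ is the normalised Kendall distance. In that case $1-2\operatorname{err}(V)$ is the population version of the pairwise metric ASP used by Grillo and Zappalà (2026).

### 2.2 Deck-of-cards sessions

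There are $T$ sessions, each showing $k\ge2$ alternatives. The $n=Tk$ alternatives $a_1,\dots,a_n$ are independent draws from $P$.

**Assumption 2 (Perception).** The DM perceives $Y_i=U(a_i)+\sigma\xi_i$, where $0\le\sigma\le1$. The $\xi_i$ are independent of each other and of the alternatives. They have density $e^{-\Psi}$, with $\Psi$ even, twice continuously differentiable and $0\le\Psi''\le1$.

This is the model of Thurstone (1927), and it includes standard Gaussian and logistic noise. A *consistent* DM has $\sigma=0$.

In each session the DM ranks the alternatives by perceived value. Between two consecutive alternatives, the DM places $e$ cards if their perceived difference lies in $[\theta_e,\theta_{e+1})$. The thresholds
$$0=\theta_0<\theta_1<\dots<\theta_{e_{\max}}<\theta_{e_{\max}+1}=\infty$$
are unknown and are the same in all sessions.

**Assumption 3 (Card scale).** Either $e_{\max}=0$, in which case we put $h=\infty$, or
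$$h\le\theta_{e+1}-\theta_e\le\kappa h\quad(0\le e<e_{\max}),\qquad e_{\max}h\ge1/k .$$

The scale may therefore be nonlinear. Each card is worth about $h$, and the whole deck covers a gap of the typical size $1/k$. The case $e_{\max}=0$ is elicitation of directions only.

### 2.3 The rate

Define the complexity $D=M\sqrt m$, the *resolution* $r=k+1/h$, and
$$\varepsilon=\frac Dn+\Big(\frac{D}{nr}\Big)^{1/2}+\Big(\frac{D\sigma(\sigma+1/r)}{n}\Big)^{1/3}. \tag{1}$$
Setting $r=\infty$ gives
$$\varepsilon_\infty=\frac Dn+\Big(\frac{D\sigma^2}{n}\Big)^{1/3}.$$
We write $L=C_0\ln(nmM)$, where $C_0$ is a sufficiently large constant depending only on $\kappa$ and $\Psi$. The analyst knows $M,\kappa,h,\sigma$ and $\Psi$, but not $P$, $U$ or $\theta$.

## 3. The Session-likelihood DOR (S-DOR) method

Suppose that $\varepsilon\le1$, and put
$$\tau=\max\{\sigma,\varepsilon\},\qquad\eta=\tau+1/r .$$
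The method works with the noise level $\tau$, which is positive even for a consistent DM.

### 3.1 From cards to packets

Cards are first merged into packets worth about $\eta$.

- If $\eta\le1/(L^2k)$, put $q=\lceil\eta/h\rceil$ and $K=\lfloor1/(3k\eta)\rfloor$, and replace each count $e$ by $\min\{\lfloor e/q\rfloor,K\}$.
- Otherwise, put $K=0$ and keep only the rankings.

In the first case $K\ge1$ and $r\ge2k$, so $h\le2/r\le2\eta$. Hence $\eta\le qh\le3\eta$ and $qK\le1/(kh)\le e_{\max}$. In both cases, the merged answers are those of a DM whose thresholds belong to
$$\Theta=\{\vartheta:\ \vartheta_0=0,\ \ \eta\le\vartheta_{e+1}-\vartheta_e\le3\kappa\eta\ \ (0\le e<K),\ \ \vartheta_{K+1}=\infty\}.$$
In Sections 3.2–3.3 and Appendix A, $\theta\in\Theta$ denotes these merged thresholds, and $o$ denotes the merged answers of all sessions.

### 3.2 A likelihood for whole sessions

B-DOR multiplies one probability for each pair of adjacent alternatives. For $k\ge3$ this composite likelihood need not be a distribution on the answers: at the zero value function, the answers of one session have total mass $k!/2^{k-1}$. We use the joint probability of the ranking and the cards.

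Let $C(o,\vartheta)\subset\mathbb R^n$ be the set of vectors of perceived values that produce $o$ under the thresholds $\vartheta$. Identify $V$ with the vector $(V(a_i))_{i\le n}$. For the given alternatives, define
$$Q^{\lambda}_{V,\vartheta}(o)=\Pr\nolimits_\xi\big(V+\tau\xi\in C(o,\vartheta),\ \|\xi\|_\infty\le\lambda\big).$$
The event is convex in $(V,\vartheta,\xi)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln Q^\lambda_{V,\vartheta}(o)$ is concave in $(V,\vartheta)$. The probability factorises over sessions, and each factor is a chain of one-dimensional integrals along the ranking.

### 3.3 S-DOR

A *gap* is a pair in which $a$ is ranked directly above $b$. If its count is $e$, its *slack* is
$$s(V,\vartheta)=\min\{V(a)-V(b)-\vartheta_e,\ \ \vartheta_{e+1}-V(a)+V(b)\}.$$
S-DOR maximises $Q^L_{V,\vartheta}(o)$ over $V\in\mathcal U_M$ and $\vartheta\in\Theta$, subject to
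$$\sum_{\text{gaps}}\big(10L\tau-s(V,\vartheta)\big)_+\le L^3\,\frac{n\tau^2}{\eta}, \tag{C1}$$
$$V(a)-V(b)\ge\frac{d}{2\kappa k}-L^2\Big(\tau+\frac1k\Big)\quad\text{whenever $a$ is ranked $d$ places above $b$.} \tag{C2}$$
Constraint (C1) prevents too many fitted differences from sitting on a threshold. Constraint (C2) prevents the fitted function from being flat along a long stretch of a ranking.

Only the increments of the $u_j$ between observed performances enter the programme. It is therefore a convex programme in at most $mn+K$ variables. The marginals may be extended to other performances in any way that stays in $\mathcal U_M$.

**Theorem 3.1 (Ranking guarantee for S-DOR).** *Let Assumptions 1–3 hold and let $\varepsilon\le1$. With probability at least $1-1/n$ the programme is feasible, and every feasible $(\hat V,\hat\vartheta)$ whose likelihood is at least half of the supremum satisfies*
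$$\operatorname{err}(\hat V)\le L^{C}\varepsilon ,$$
*where $C$ is an absolute constant.*

The proof is in Appendix A. Its main step converts the prediction of cards into a ranking. Score each alternative by the expected signed card count between it and a random alternative from the same narrow range of values. The true score increases with $U$, at a slope at least proportional to $K+1$. The predicted score increases with $\hat V$, whatever thresholds were fitted. A given error in predicting the count therefore causes a ranking error that is $K+1$ times smaller.

This score is a local form of the Borda count (see Shah and Wainwright, 2018), and the passage from scores to inversions is in the spirit of Diaconis and Graham (1977). The proof also uses the testing method of Le Cam (1973) and Birgé (1983), and random sparsification as in Schapire et al. (1998).

### 3.4 Limits for any method

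**Theorem 3.2 (Lower bounds).** *Let $m\ge3$ and $M\ge6$, and let Assumption 2 hold. There is an absolute constant $C$ with the following properties.*

*(a) Suppose that $\varepsilon\le\min\{1,M/\sqrt m\}$ and $e_{\max}\le n$, and let $\theta_e=eh$ for $1\le e\le e_{\max}$. There is a distribution $P$ such that every method, even one that knows $P$ and $\theta$, has $\operatorname{err}\ge\varepsilon/L^C$ with probability at least $1/2$ for some $U\in\mathcal U_M$ satisfying Assumption 1.*

*(b) Suppose that $\varepsilon_\infty\le\min\{1,M/\sqrt m\}$. Let the analyst choose each subset adaptively from the support of $P$, and ask in each session for any function of the perceived values with at most $n^{3k}$ possible outcomes. Then the conclusion of (a) holds with $\varepsilon_\infty$ in place of $\varepsilon$.*

The proof is in Appendix B. Part (b) covers every deck of at most $n$ cards, and also direct scoring of each alternative on a scale of $n^3$ points.

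By Theorems 3.1 and 3.2(a), the rate (1) is minimax up to logarithms. In particular, not knowing the DM's thresholds costs at most logarithmic factors.

## 4. Analysis of the elicitation factors

All statements in this section concern the worst case, under the conditions of both theorems and up to logarithms. Up to constants, (1) is the solution of $n\varepsilon^3=D(\sigma+\varepsilon)(\sigma+\varepsilon+1/r)$. The number of sessions that is necessary and sufficient for a target error $\varepsilon$ is thus
$$T\approx\frac{D\,(\sigma+\varepsilon)\,(\sigma+\varepsilon+1/r)}{k\,\varepsilon^3}. \tag{2}$$
We call a deck *fitted* if $h=1/(ke_{\max})$, so that $r=k(e_{\max}+1)$. Table 1 evaluates (2) for such decks. Directions alone correspond to $e_{\max}=0$.

**Table 1.** Sessions needed for ranking error $\varepsilon$ with a fitted deck.

| | Coarse scale: $1/r\ge\sigma+\varepsilon$ | Fine scale: $1/r\le\sigma+\varepsilon$ |
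|---|---|---|
| $\sigma\le\varepsilon$ | $\dfrac{D}{k^2(e_{\max}+1)\,\varepsilon^2}$ | $\dfrac{D}{k\,\varepsilon}$ |
| $\sigma\ge\varepsilon$ | $\dfrac{D\sigma}{k^2(e_{\max}+1)\,\varepsilon^3}$ | $\dfrac{D\sigma^2}{k\,\varepsilon^3}$ |

**Number of cards ($e_{\max}$).** Compared with directions alone, a fitted deck divides the number of sessions by
$$\min\Big\{e_{\max}+1,\ 1+\frac1{k(\sigma+\varepsilon)}\Big\}.$$
A count carries only $\log_2(e_{\max}+1)$ bits, yet the saving is linear in $e_{\max}$ until it saturates. The reason is that a gap refines the ranking mainly when it falls near a threshold, and each card adds a threshold.

For a consistent DM and fixed $k$, the error falls as $T^{-1/2}$ with directions alone, and as $T^{-1}$ when $e_{\max}$ is of order $T/D$. For a noisy DM the gain stops at $h\approx\sigma$. This agrees qualitatively with Grillo and Zappalà (2026), who found that moving from 5 to 50 cards helped a consistent DM but not, significantly, a noisy one.

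**Subset size ($k$).** The total number of gaps, $T(k-1)$, does not determine the accuracy. In the left column of Table 1, one session of size $2k$ is worth four sessions of size $k$, because closer alternatives give sharper information. In the right column it is worth two. This comparison holds $\sigma$ fixed. If the DM becomes less precise in larger sessions, (2) gives the resulting trade-off.

**Choice of the subsets.** If $h\le\sigma+D/n$, then (1) is at most a constant multiple of $\varepsilon_\infty$. By Theorem 3.2(b), random subsets with such cards match every adaptive strategy, even one that collects numerical scores of polynomial precision.

**Number of criteria ($m$).** For a fixed total range $M$, the cost grows as $\sqrt m$. Since any dependence is allowed, interactions can be entered as further criteria. For example, a 2-additive Choquet integral is an additive monotone function of the $m^2$ quantities $g_j$ and $\pm\min\{g_i,g_j\}$, so Theorem 3.1 applies to it.

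## 5. Conclusion

Under Assumptions 1–3 and the restrictions of Theorem 3.2, a single formula gives, up to logarithms, the worst-case ranking accuracy of deck-of-cards elicitation for general additive value functions. A convex programme attains it without knowing the thresholds or the distribution of the performances. For a consistent DM, fine cards double the exponent of convergence. At every noise level considered, fine enough cards are as informative as numerical scores collected adaptively.

Several questions remain open. The guarantee is for S-DOR, and we have not shown whether the composite likelihood of B-DOR achieves it. The constants and logarithms are not optimised, so the theorems describe scaling and do not predict the outcome of very small studies. The method uses $\sigma$, $\Psi$, $h$ and $M$, and a version that estimates them would be valuable. Finally, a DM may rescale the cards in every session, which our model excludes.

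## Appendix A. Proof of Theorem 3.1

We write $X\lesssim Y$ for $X\le L^CY$ with an absolute constant $C$. Since $C_0$ is large, $L$ exceeds any given constant depending on $\kappa$ and $\Psi$. Put $\nu=e^{-L}$. For a pair $(a,b)$, write $\Delta V=V(a)-V(b)$. Only differences matter, so fitted functions are normalised by $\inf u_j=0$.

An event is *typical* if it fails with probability at most $n^{-10}$. We use fewer than $n^9$ typical events and argue on their intersection. The event $\|\xi\|_\infty\le L$ is typical, because log-concave densities have exponential tails.

We use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with mean $\mu$ exceeds $2\mu+u$, or falls below $\mu/2-u$, with probability at most $e^{-u}$ each.

Set
$$N=\frac{n\tau}{\eta},\qquad G=\frac{n\varepsilon}{\eta},\qquad B=\frac{n\varepsilon^2}{\tau\eta}.$$
Definition (1) gives $D\tau\eta\le2n\varepsilon^3$: use its third term if $\tau=\sigma$, and its first two terms if $\tau=\varepsilon$. Hence
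$$\tfrac12\le\frac D{2\varepsilon}\le B\le G\le N,\qquad G^2=NB,\qquad K\le\frac D\eta\le G,\qquad K\le\frac1\varepsilon\le n. \tag{A1}$$
The two cases of Section 3.1, together with $\eta\le\tau+1/k$, also give
$$\min\{1,k(K+1)\tau\}\le2\tau/\eta,\qquad\max\{1/k,\tau\}\le L^2(K+1)\eta. \tag{A2}$$
Finally, (C1) implies that
$$\text{at most } L^2N\text{ gaps have slack at most }9L\tau. \tag{A3}$$

### A.1 The true model is a good feasible point

For the given alternatives, let
$$Q^*(o)=\Pr\nolimits_\xi\big(U+\sigma\xi\in C(o,\theta),\ \|\xi\|_\infty\le L\big).$$
Put $s_0=16\kappa^2L^2(\tau+1/k)$.

**Lemma A.1.** *Typically, the following hold.*

*(a) The point $(U,\theta)$ is feasible.*

*(b) $Q^L_{U,\theta}(o)\ge e^{-L^5B}Q^*(o)>0$.*

*(c) If $V$ satisfies (C2), then $\Delta V\ge\Delta U/(8\kappa^2)$ for every pair from one session with values in $[0,1]$ and $\Delta U\ge s_0$.*

*Proof.* (a) Every slack of $(U,\theta)$ is at least $-2L\tau$. So each gap contributes at most $12L\tau$ to (C1), and it contributes only if $|\Delta U|$ is within $10L\tau$ of a threshold.

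Reveal the alternatives in the order of drawing. By (A2), the next one forms such a difference with an earlier member of its session with conditional probability at most
$$\min\{1,40\kappa L\tau k(K+1)\}\le80\kappa L\tau/\eta .$$
By comparison with a binomial variable, typically at most $160\kappa LN+L$ alternatives do so. Each belongs to at most two gaps, so the sum in (C1) is at most $L^3\tau N$, as required.

Next, typically every session has at most $2\kappa k|J|+2L$ values in each interval $J$, and at least $k|J|/(2\kappa)-2L$ values in each interval $J\subset[0,1]$. To see this, apply Chernoff's bound to the intervals whose endpoints are quantiles of order $i/k$, and approximate $J$ by these from outside or inside.

If $a$ is ranked $d$ places above $b$, at least $d$ values of the session lie in $[U(b)-2L\tau,U(a)+2L\tau]$. Thus $d\le2\kappa k(\Delta U+4L\tau)+2L$, which gives (C2).

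(c) The alternative $a$ is ranked above $b$, and every member of the session with value in $(U(b)+2L\tau,U(a)-2L\tau)$ is ranked between them. So $d\ge k(\Delta U-4L\tau)/(2\kappa)-2L$. Then (C2) gives
$$\Delta V\ge\frac{\Delta U}{4\kappa^2}-2L^2\Big(\tau+\frac1k\Big)\ge\frac{\Delta U}{8\kappa^2}.$$

(b) Almost surely $Q^*(o)>0$ on the event $\|\xi\|_\infty\le L$. If $\sigma=\tau$, then $Q^L_{U,\theta}=Q^*$.

Otherwise $\tau=\varepsilon$ and $B=N$. The $Y_i$ are independent with densities at most $\kappa$, so typically no $|Y_i-Y_j|$ with $i\ne j$ is within $2\nu$ of a threshold. Let $A$ be the set of members of gaps with slack at most $2L\tau$. By (A3), $|A|\le2L^2N$.

Every $y$ with $\|y-U\|_\infty\le L\tau$ and $|y_i-Y_i|\le\nu$ for $i\in A$ lies in $C(o,\theta)$. Since $\Psi(x)\le\Psi(0)+x^2/2$, each coordinate of $U+\tau\xi$ in $A$ meets these conditions with probability at least $e^{-L^2}$. The other coordinates all meet theirs with probability at least $1/2$. Hence $Q^L_{U,\theta}(o)\ge\frac12e^{-2L^4N}\ge e^{-L^5B}$. ∎

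### A.2 Random rounding of value functions

Call $V'$ *$t$-close* to $V$ if $|V'-V|\le t$ at $a_1,\dots,a_n$, and also outside a set of $P$-measure at most $n^{-2}$.

**Lemma A.2.** *For $1/n\le t\le1$ there are finite classes $\mathcal N_t$, not depending on the sample, with $\ln|\mathcal N_t|\lesssim D/t$ and the following typical property. For all such $t$, all normalised $V\in\mathcal U_M$ and all $\beta\in\mathbb R^n$, some $V'\in\mathcal N_t$ is $t$-close to $V$ and satisfies*
$$\sum_i\beta_i\,(V'-V)(a_i)\ge-t\|\beta\|_\infty .$$

*Proof.* Let $\delta=t/\sqrt{mL}$. Take independent $\zeta_j$, uniform on $[0,1)$, and put
$$\tilde V(a)=\delta\sum_j\big\lfloor u_j(g_j(a))/\delta+\zeta_j\big\rfloor .$$
At each $a$, the summands are independent, each ranges over an interval of length $\delta$, and $\mathbb E\tilde V(a)=V(a)$. By Hoeffding's inequality, $|\tilde V(a)-V(a)|>t$ has probability at most $2e^{-2L}$. The same bound holds for the event that $J=\sum_j\lfloor\sup u_j/\delta+\zeta_j\rfloor$ exceeds $(M+t)/\delta$.

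A union bound and Markov's inequality show that, with probability at least $1-1/(2nm)$ over $\zeta$:

- $J\le2D\sqrt L/t$;
- $|\tilde V-V|\le t$ on the sample, and outside a set of measure $n^{-2}/2$.

The variable $\sum_i\beta_i(\tilde V-V)(a_i)$ has mean zero and absolute value at most $nmt\|\beta\|_\infty$. So it is at least $-t\|\beta\|_\infty$ for some $\zeta$ with these two properties. Fix that $\zeta$.

The function $\tilde V/\delta$ is a sum of $J$ indicators of sets $\{g_j\in H\}$, with $H$ an upper half-line. Using quantiles of $P$, cut the axis of each criterion into at most $2/\nu+3$ intervals, each either a single point or of measure at most $\nu$. Typically, no interval of the second kind contains the performances of two sampled alternatives, since the failure probability is at most $mn^2\nu$.

A half-line $H$ splits at most one interval. Add that interval to $H$ if it contains a sampled performance lying in $H$, and remove it from $H$ otherwise. The resulting $V'$ equals $\tilde V$ on the sample and outside a set of measure $J\nu\le n^{-2}/2$. At most $(m(2/\nu+4))^{2D\sqrt L/t}$ functions can arise in this way. They form $\mathcal N_t$. ∎

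### A.3 Isolated pairs

Pairs that are adjacent in the DM's ranking are selected partly by the noise. For the analysis only, we use pairs selected by their true values.

Let $2\le k'\le k$ and $w=1/(4\kappa k')$. Split each session, in the order of drawing, into $\lfloor k/k'\rfloor$ groups of size $k'$, ignoring any remainder. The *cells* are the intervals $I=[iw/2,\ iw/2+w]\subset[0,1]$ with $i$ an integer. Any two points of $[0,1]$ at distance at most $w/2$ share a cell. Let $I^+$ be the $w/2$-neighbourhood of $I$.

A group yields a *selected pair* in $I$ if exactly two of its values lie in $I^+$ and both lie in $I$. The pair is ordered as drawn.

Divide the cells into five *families* according to $i$ modulo 5. Within a family the sets $I^+$ are disjoint, and so are the selected pairs. Let $\mathbb E_I$ denote expectation over two independent alternatives conditioned to have values in $I$. For a function $F$ of pairs, put
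$$\mathcal E(F)=nw\sum_I\mathbb E_IF,\qquad\hat{\mathcal E}(F)=\sum_I\ \sum_{\text{pairs selected in }I}F(a,b).$$

**Lemma A.3.** *Let $nw\ge L^2$, and let $\mathcal F$ be a finite class of $[0,1]$-valued functions not depending on the sample. Typically, every $F\in\mathcal F$ satisfies*
$$\mathcal E(F)\lesssim\hat{\mathcal E}(F)+\ln|\mathcal F|+1 .$$

*Proof.* A group yields a pair in a given cell with probability at least
$$\binom{k'}2\Big(\frac w\kappa\Big)^2(1-2\kappa w)^{k'-2}\ge\frac1{128\kappa^4}.$$
There are at least $n/(2k')\ge nw$ groups. So typically every cell receives at least $nw/(512\kappa^4)$ pairs.

Fix a family, and condition on which of its sets $I$ and $I^+\setminus I$, if any, contains each value. The selected pairs are then determined and independent, and a pair in $I$ has the law defining $\mathbb E_I$. Apply the lower Chernoff bound with $u=\ln|\mathcal F|+L$, take a union bound over $\mathcal F$, and sum over the families. ∎

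Pairs that meet a given set of $P$-measure $n^{-2}$ contribute at most $4\kappa/n$ to $\mathcal E(F)$ when $0\le F\le1$. Indeed, each cell has probability at least $w/\kappa$, and almost every value lies in at most two cells. The exceptional sets of Lemma A.2 are therefore absorbed by the last term of Lemma A.3, and we omit them below.

### A.4 Prediction on the selected pairs

In Sections A.4 and A.5 we take $k'=\min\{k,\lceil2/\tau\rceil\}$ and assume $nw\ge L^2$. This choice gives
$$\frac{\tau+1/k}{16\kappa}\le w\le\max\{1/k,\tau\}. \tag{A4}$$
There are two cases.

1. If $\tau\le1/(L^2k)$, the groups are the sessions and $w/2>2L\tau$. When $\|\xi\|_\infty\le L$, every selected pair is then adjacent in the DM's ranking.
2. If $\tau>1/(L^2k)$, then $K=0$ and $n/2\le L^2N$.

Put $\vartheta_{-e}=-\vartheta_e$, and define the signed count
$$c_\vartheta(x)=\sum_{e=-K}^K\mathbb 1\{x>\vartheta_e\}.$$
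Call an answer *readable* if $K=0$ or if all selected pairs are adjacent in it. A readable answer determines, almost surely, the signed count of the perceived difference of each selected pair. In both cases above, $o$ is readable when $\|\xi\|_\infty\le L$.

Call $(V,\vartheta)$ *regular* if, in each family, at most $L^2N$ selected pairs have $\Delta V$ within $5L\tau$ of some $\vartheta_e$ with $|e|\le K$. This property does not involve the answers. When $\|\xi\|_\infty\le L$, it holds for any point obtained from a feasible one by moving the sampled values by at most $\varepsilon$ and the thresholds by at most $\nu$. This follows from (A3) in case 1 and is automatic in case 2. In particular, $(U,\theta)$ is regular.

Let $\Theta'\subset\Theta$ consist of the thresholds whose increments lie in $\eta+(\nu/n)\mathbb Z$. By (A1) and Lemma A.2,
$$\ln|\mathcal N_\varepsilon\times\Theta'|\lesssim D/\varepsilon+K\lesssim B .$$
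From now on, $(\hat V,\hat\vartheta)$ is any point as in Theorem 3.1.

**Lemma A.4.** *There is a regular $(V',\vartheta')\in\mathcal N_\varepsilon\times\Theta'$ such that $V'$ is $\varepsilon$-close to $\hat V$ and*
$$Q^{2L}_{V',\vartheta'}(o)\ge e^{-L^6B}Q^*(o). \tag{A5}$$

*Proof.* Let $A$ be the set of members of gaps whose slack at $(\hat V,\hat\vartheta)$ is at most $9L\tau$. By (A3), $|A|\le2L^2N$. Let
$$R=C(o,\hat\vartheta)\cap\{y:\|y-\hat V\|_\infty\le L\tau\}.$$
The constraints of the other gaps hold throughout this box. So $R$ is the product of a set $R_A\subset\mathbb R^A$ and of the full intervals in the remaining coordinates. It has positive probability under $\hat V+\tau\xi$, by Lemma A.1.

Put $\beta_i=\mathbb E[\Psi'(\xi_i)\mid\hat V+\tau\xi\in R]$ for $i\in A$, and $\beta_i=0$ otherwise. Then $\|\beta\|_\infty\le L$. Take $V'$ from Lemma A.2 with $t=\varepsilon$, and let $d_i=(V'-\hat V)(a_i)/\tau$, so that $|d_i|\le\varepsilon/\tau\le1$.

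We have $\Psi(x-d)\le\Psi(x)-d\,\Psi'(x)+d^2/2$. Jensen's inequality therefore gives
$$\frac{\Pr((V'+\tau\xi)_A\in R_A)}{\Pr((\hat V+\tau\xi)_A\in R_A)}\ge\exp\Big(\sum_{i\in A}\beta_id_i-\frac{|A|\varepsilon^2}{2\tau^2}\Big)\ge e^{-L-L^2B}.$$
The other coordinates of $V'+\tau\xi$ all fall in their intervals with probability at least $1/2$. Hence
$$\Pr(V'+\tau\xi\in R)\ge\tfrac12e^{-L-L^2B}\,Q^L_{\hat V,\hat\vartheta}(o).$$

Obtain $\vartheta'\in\Theta'$ by rounding down the increments of $\hat\vartheta$. Each threshold moves by at most $\nu$. Define a map from $C(o,\hat\vartheta)$ to $C(o,\vartheta')$ as follows. Keep the lowest coordinate of each session, and send each consecutive difference affinely from its band under $\hat\vartheta$ to the same band under $\vartheta'$. For the unbounded band, use a translation.

This map is injective, moves each coordinate by at most $n\nu$, and has Jacobian at least $(1-\nu)^n$. It sends $R$ into the box of radius $2L\tau$ around $V'$, and on $R$ it multiplies the density of $V'+\tau\xi$ by at least $\exp(-2Ln^3\nu)$. Thus $Q^{2L}_{V',\vartheta'}(o)\ge\frac12\Pr(V'+\tau\xi\in R)$.

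Since $Q^L_{\hat V,\hat\vartheta}(o)\ge\frac12Q^L_{U,\theta}(o)$, Lemma A.1(b) gives (A5). Regularity was noted above. ∎

Define the true and the fitted expected counts by
$$f(x)=\mathbb E\,c_\theta\big(x+\sigma(\xi-\xi')\big),\qquad f_\vartheta(x)=\mathbb E\,c_\vartheta\big(x+\tau(\xi-\xi')\big).$$
Here $\xi,\xi'$ are independent noise variables, conditioned to lie in $[-L,L]$ for $f$ and in $[-2L,2L]$ for $f_\vartheta$.

**Lemma A.5.** *On the intersection of the preceding events with a further typical event, every regular $(V',\vartheta')\in\mathcal N_\varepsilon\times\Theta'$ satisfying (A5) has*
$$\hat{\mathcal E}\big(|f(\Delta U)-f_{\vartheta'}(\Delta V')|\big)\lesssim G .$$

*Proof.* Condition on alternatives for which $(U,\theta)$ is regular. Fix a regular $(V',\vartheta')$ and a family. For its $l$-th selected pair, let $p_l=f(\Delta U)$ and $p_l'=f_{\vartheta'}(\Delta V')$, and let $c_l$ be the signed count of the perceived difference. Put
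$$\Gamma=\sum_l|p_l-p_l'|,\qquad S=\sum_l\operatorname{sign}(p_l-p_l')\Big(c_l-\frac{p_l+p_l'}2\Big).$$
Consider the true model conditioned on $\|\xi\|_\infty\le L$, and the model $(V',\vartheta',\tau)$ conditioned on $\|\xi\|_\infty\le2L$. The mean of $S$ is $\Gamma/2$ in the first and $-\Gamma/2$ in the second.

In both models the $c_l$ are independent, and by regularity at most $L^2N$ of them are non-constant. Each ranges over an interval of length at most $9L$, since thresholds are at least $\eta\ge\tau$ apart. By Hoeffding's inequality, the event $S\le0$ in the first model and the event $S>0$ in the second each have probability at most
$$\alpha=\exp\big(-\Gamma^2/(162L^4N)\big).$$

Only readable answers have $Q^*(o)>0$, and they determine $S$. Splitting them by the sign of $S$ gives
$$\sum_{o\text{ satisfying (A5)}}Q^*(o)\le\alpha+e^{L^6B}\sum_{o\text{ readable},\ S>0}Q^{2L}_{V',\vartheta'}(o)\le2e^{L^6B}\alpha .$$
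The left side is the probability that $\|\xi\|_\infty\le L$ and (A5) both hold. Take a union bound over $\mathcal N_\varepsilon\times\Theta'$ and the five families. Typically, (A5) then forces $\Gamma^2\lesssim NB=G^2$ in each family. ∎

### A.5 Prediction on new pairs

Take $(V',\vartheta')$ from Lemma A.4, and define the prediction error
$$\ell(a,b)=\big|f(\Delta U)-f_{\vartheta'}(\Delta\hat V)\big|\in[0,2K+1].$$

**Lemma A.6.** *Typically, $\mathcal E(\ell)\lesssim G$.*

*Proof.* The function $f_{\vartheta'}$ is non-decreasing. Its Lipschitz constant is $\lesssim1/\tau$, because at most $9L$ of its terms vary near any point and the noise density is bounded. The spacing of the thresholds also gives
$$|f_{\vartheta'}(x)-f_{\vartheta'}(x')|\le|x-x'|/\eta+1. \tag{A6}$$

*Small errors.* Let
$$\bar\ell=\sup_{|d|\le2\varepsilon}\big|f(\Delta U)-f_{\vartheta'}(\Delta V'+d)\big|,$$
which bounds $\ell$ by $\varepsilon$-closeness. Taking the supremum has no effect unless $\Delta V'$ is within $5L\tau$ of a threshold. Regularity and Lemma A.5 therefore give
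$$\hat{\mathcal E}(\ell)\le\hat{\mathcal E}(\bar\ell)\lesssim G+N\varepsilon/\tau=2G .$$
Apply Lemma A.3 to the functions $\min\{\bar\ell,64\}/64$, which are indexed by $\mathcal N_\varepsilon\times\Theta'$. This yields $\mathcal E(\min\{\ell,64\})\lesssim G+B\le2G$.

*Large errors.* Let $y\in\{32,64,128,\dots\}$ with $y\le2K+1$, and put $t=y\eta/16\in[1/n,1]$. Choose $V_t\in\mathcal N_t$ that is $t$-close to $\hat V$, and let
$$\tilde f(x)=\big\lfloor f_{\vartheta'}(t\lfloor x/t\rfloor)\big\rfloor,\qquad\tilde\ell=\big|f(\Delta U)-\tilde f(\Delta V_t)\big| .$$
The function $f_{\vartheta'}$ equals $0$ below $-L^2K\eta$ and $2K+1$ above $L^2K\eta$. So $\tilde f$ ranges over a fixed class whose size has logarithm $\lesssim K/y$.

By (A6), $|\tilde\ell-\ell|\le3y/16+3\le y/2$. Hence
$$\mathbb 1\{\ell>2y\}\le\mathbb 1\{\tilde\ell>3y/2\}\le\mathbb 1\{\ell>y\}.$$
Lemma A.3, applied to the middle indicators, gives
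$$y\,\mathcal E(\mathbb 1\{\ell>2y\})\lesssim y\,\hat{\mathcal E}(\mathbb 1\{\ell>y\})+D/\eta+K+y\lesssim G ,$$
where the last step uses $y\,\mathbb 1\{\ell>y\}\le\ell$ and (A1).

Finally, $\ell\le\min\{\ell,64\}+\sum_y2y\,\mathbb 1\{\ell>2y\}$, and there are at most $L$ values of $y$. ∎

### A.6 From prediction to ranking

Fix regular conditional laws of an alternative given its value. For independent $a,b$, let
$$\pi(z,z')=\Pr\big(\hat V(a)\le\hat V(b)\mid U(a)=z,\ U(b)=z'\big),\qquad H(s)=\int_0^{1-s}\pi(z+s,z)\,dz,$$
with $H(s)=0$ for $s>1$. By Assumption 1, $\operatorname{err}(\hat V)\le\kappa^2\int_0^1H$.

If $\hat V(a)\le\hat V(b)$, then every $c$ has $\hat V(a)\le\hat V(c)$ or $\hat V(c)\le\hat V(b)$. Thus $\pi(z,z'')\le\pi(z,z')+\pi(z',z'')$, and $H$ is subadditive. For every positive integer $i$,
$$\int_0^{is}H\le i^2\int_0^sH. \tag{A7}$$

**Close pairs.** With $w$ as in (A4), we claim that
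$$\int_0^{w/2}H\lesssim\varepsilon. \tag{A8}$$
If $nw<L^2$, this follows from $H\le1$ and $\varepsilon\ge1/n$.

Otherwise, fix a cell $I=[z_0,z_0+w]$ and define the scores
$$\varphi(z)=\int_If(z-x)\,dx,\qquad\hat\varphi(v)=\int_I\mathbb E\big[f_{\vartheta'}(v-\hat V(b))\mid U(b)=x\big]\,dx .$$
Both are non-decreasing, and $\varphi$ is absolutely continuous. Let $W=\sigma(\xi-\xi')$ be the noise in the definition of $f$. For almost every $z\in I$, the derivative $\varphi'(z)$ is the expected number of thresholds $\theta_e$, $|e|\le K$, in the interval
$$[\,z-z_0-w+W,\ z-z_0+W\,).$$
The variable $W$ is symmetric and $\sigma\le16\kappa w$. So this interval contains $0$ with probability at least a positive constant depending on $\kappa$ and $\Psi$.

When it contains $0$, it contains at least $\min\{K+1,\lceil w/(6\kappa\eta)\rceil\}$ thresholds. If $K\ge1$, then $w=1/(4\kappa k)$, and so $w/(6\kappa\eta)\ge K/(8\kappa^2)$. In all cases, $\varphi'\ge c(K+1)$ almost everywhere on $I$, for some $c=c(\kappa,\Psi)>0$.

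Let $\delta(a)=|\varphi(U(a))-\hat\varphi(\hat V(a))|$. The density of a value conditioned to lie in $I$ is at least $1/(\kappa^2w)$, so
$$\int_I\mathbb E[\delta(a)\mid U(a)=z]\,dz\le\kappa^4w^2\,\mathbb E_I\ell .$$
Suppose that $a,b$ have values $z>z'$ in $I$ and that $\hat V(a)\le\hat V(b)$. Since $\hat\varphi$ is monotone,
$$c(K+1)(z-z')\le\varphi(z)-\varphi(z')\le\delta(a)+\delta(b).$$
So one of $\delta(a),\delta(b)$ is at least $c(K+1)(z-z')/2$. Integrating over the value of the other alternative gives
$$\iint_{z>z',\ z,z'\in I}\pi(z,z')\,dz\,dz'\lesssim\frac{w^2}{K+1}\,\mathbb E_I\ell .$$
Sum over the cells, and use Lemma A.6, (A2) and (A4):
$$\int_0^{w/2}H\lesssim\frac{w\,\mathcal E(\ell)}{n(K+1)}\lesssim\frac{w\,\varepsilon}{(K+1)\eta}\lesssim\varepsilon .$$
This proves (A8). Since $s_0\lesssim w$, (A7) now gives $\int_0^{2s_0}H\lesssim\varepsilon$.

**Distant pairs.** Apply the construction of Section A.3 with each $k'\in\{2,4,8,\dots\}$ for which $w'=1/(4\kappa k')\ge4s_0$. These satisfy $k'\le k$ and $nw'\ge L^2$. Put $t=w'/(200\kappa^2)\in[1/n,1]$, and choose $V_t\in\mathcal N_t$ that is $t$-close to $\hat V$.

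By Lemma A.1(c), a selected pair with $\Delta U\ge w'/4$ has $\Delta\hat V>6t$, and hence $\Delta V_t>4t$. So the function
$$F=\mathbb 1\{\Delta U\ge w'/4,\ \Delta V_t\le2t\}$$
vanishes on all selected pairs. Lemma A.3 gives $\mathcal E(F)\lesssim D/w'$. Since $F$ bounds $\mathbb 1\{\Delta U\ge w'/4,\ \Delta\hat V\le0\}$,
$$\int_{w'/4}^{w'/2}H\lesssim\frac{w'}n\cdot\frac D{w'}=\frac Dn\le\varepsilon .$$

There are at most $L$ intervals $[w'/4,w'/2]$. Together with $[0,2s_0]$, they cover $[0,1/(16\kappa)]$. A last application of (A7), with $i=16\kappa$, gives $\int_0^1H\lesssim\varepsilon$. This proves Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

Put $\rho=\varepsilon/L^{C_1}$ in part (a) and $\rho=\varepsilon_\infty/L^{C_1}$ in part (b), where $C_1$ is a large absolute constant. Below, $c$ denotes positive absolute constants.

### B.1 A family of value functions

Let
$$p=\Big\lfloor\frac{m-1}2\Big\rfloor\ge\frac m4,\qquad\delta=\frac\rho{\sqrt p},\qquad\gamma=\Big\lfloor\frac M{8\delta p}\Big\rfloor,\qquad N_0=p\gamma .$$
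The hypothesis on the rate gives $\gamma\ge1$ and $N_0\ge D/(32\rho)\ge1000$.

Under $P$, let $x$ be uniform on $[-1,2]$ and let $t_1,\dots,t_p$ be uniform on $\{\pm1,\dots,\pm\gamma\}$, all independent. The criteria are $x,t_1,-t_1,\dots,t_p,-t_p$, and any remaining criterion is constant. For $\omega\in\{\pm1\}^{p\times\gamma}$, define
$$U_\omega=x+\psi_\omega,\qquad\psi_\omega=\delta\sum_{j=1}^p\operatorname{sign}(t_j)\,\omega_{j,|t_j|}.$$
The $j$-th summand has total variation at most $4\delta\gamma$ in $t_j$. It is therefore a non-decreasing function of $t_j$ plus a non-decreasing function of $-t_j$, with ranges adding up to at most $4\delta\gamma$. Since $3+4\delta\gamma p\le M$, we have $U_\omega\in\mathcal U_M$.

The variable $\psi_\omega$ is $\delta$ times a sum of $p$ independent random signs, so its variance is $\rho^2$. The density of $U_\omega$ is at most $1/3$, and on $[0,1]$ it is at least $\Pr(|\psi_\omega|\le1)/3\ge1/4$. Hence Assumption 1 holds. Write $\operatorname{err}_\omega$ for the ranking error when $U=U_\omega$.

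**Lemma B.1.** *If $\omega$ and $\omega'$ differ in at least $N_0/4$ entries, then every $V$ satisfies $\operatorname{err}_\omega(V)+\operatorname{err}_{\omega'}(V)\ge c\rho$.*

*Proof.* For independent $a,b$, let $W=\Delta\psi_\omega-\Delta\psi_{\omega'}$. This is a sum of $2p$ independent symmetric terms bounded by $2\delta$. We have $\mathbb EW^2\ge2\rho^2$ and $\mathbb EW^4\le192\rho^4$.

By the Paley–Zygmund and Chebyshev inequalities, there is an event of probability at least $c$ on which $|W|\ge\rho$ and the four values of $\psi_\omega,\psi_{\omega'}$ at $a,b$ lie in $[-1/8,1/8]$.

On this event, require that $x(b)\in[3/8,5/8]$ and that $x(a)-x(b)$ lies strictly between $-\Delta\psi_\omega$ and $-\Delta\psi_{\omega'}$. This has conditional probability at least $\rho/36$. Then $U_\omega$ and $U_{\omega'}$ order $a$ and $b$ in opposite ways, with all four values in $[0,1]$. On such a pair, $V$ errs for at least one of them. ∎

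Draw $\omega$ uniformly. Given the output $V$ of a method, let $\hat\omega$ minimise $\operatorname{err}_{\omega'}(V)$ over $\omega'$. If $\operatorname{err}_\omega(V)<c\rho/2$, then $\hat\omega$ and $\omega$ differ in fewer than $N_0/4$ entries, by Lemma B.1.

A Hamming ball of this radius has probability at most $e^{-N_0/8}$. Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) therefore gives
$$\Pr\big(\operatorname{err}_\omega(V)<c\rho/2\big)\le\frac{\mathcal I+\ln2}{N_0/8},$$
where $\mathcal I$ is the mutual information between $\omega$ and the data. This probability is below $1/10$ whenever
$$\mathcal I\le\frac{D}{3200\rho}. \tag{B1}$$
We shall also use that shifting $\sigma\xi$ by $d$ has Kullback–Leibler divergence at most $d^2/(2\sigma^2)$. This follows from $\Psi''\le1$ and $\mathbb E\Psi'(\xi)=0$. Bounds with $\sigma$ in the denominator are used only when $\sigma>0$.

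### B.2 Proof of part (a)

Let $\bar\tau=\max\{\sigma,\rho\}$, $t=2L\bar\tau$ and $x_i=x(a_i)$. With probability at least $9/10$, we have $|Y_i-x_i|\le t$ for all $i$.

Sort each session by $x$. Call a spacing between consecutive $x$-values *critical* if it is within $2t$ of zero or of a threshold. Let $A$ consist of the endpoints of the critical spacings and of their neighbours in this order. Define $\tilde Y_i=Y_i$ for $i\in A$, and $\tilde Y_i=x_i$ otherwise.

On the event above, $Y$ and $\tilde Y$ produce the same answers. Indeed, perturbations of size $t$ preserve the order across every spacing longer than $2t$. An alternative outside $A$ therefore keeps its position, its two neighbours and the card counts on both sides. Everything else depends only on the coordinates in $A$.

It thus suffices to prove (B1) when the answers are generated by $\tilde Y$. The probability that $\operatorname{err}_\omega(V)<c\rho/2$ for the actual answers is then below $1/5$.

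Each spacing has the decreasing density $(k/3)(1-s/3)^{k-1}$ on $[0,3]$. It is within $2t$ of zero with probability at most $kt$. It is within $2t$ of a positive multiple of $h$ with probability at most $8t/h$. This is trivial if $8t\ge h$; otherwise, compare each window of length $4t$ with the interval of length $h/2$ that precedes it. Hence
$$\mathbb E|A|\lesssim n\min\{1,\bar\tau r\}\le\frac{2n\bar\tau}{\bar\tau+1/r}.$$

The alternatives are independent of $\omega$. Given the alternatives, we bound the information in two ways.

- The answers are determined by the position of each member of $A$ and by the counts on its two sides. So $\mathcal I\le\mathbb E|A|\,\ln\big(k(e_{\max}+1)^2\big)\le L\,\mathbb E|A|$.
- The answers are a function of $(Y_i)_{i\in A}$. Compare its law with that of $(x_i+\sigma\xi_i)_{i\in A}$. Since $A$ depends only on the $x_i$, this gives $\mathcal I\le\mathbb E\sum_{i\in A}\psi_\omega(a_i)^2/(2\sigma^2)=\mathbb E|A|\,\rho^2/(2\sigma^2)$.

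Together these yield
$$\mathcal I\lesssim\mathbb E|A|\,\frac{\rho^2}{\bar\tau^2}\lesssim\frac{n\rho^2}{\bar\tau(\bar\tau+1/r)} .$$
The denominator is at least each of $\rho^2$, $\rho/r$ and $\sigma(\sigma+1/r)$. One of the three terms of (1) is at least $\varepsilon/3$. Using the corresponding bound on the denominator, we obtain
$$\frac{n\rho^2}{\bar\tau(\bar\tau+1/r)}\le\frac{27}{L^{C_1}}\cdot\frac D\rho .$$
For large $C_1$ this proves (B1). Averaging over $\omega$ gives a value function with the property claimed in part (a).

### B.3 Proof of part (b)

Condition on any randomisation used by the analyst. The subsets are then functions of the earlier answers, and there are at most $n^{3n}$ sequences of answers. So $\mathcal I\le3n\ln n$.

For a second bound, reveal all perceived values, and let $\mathbb P_\omega$ be the law of the resulting record. Let $\omega^s$ be $\omega$ with entry $s$ flipped. The entries are independent, so
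$$\mathcal I\le\sum_sI(\omega_s;\text{record}\mid\omega_{-s})\le\mathbb E_\omega\sum_s\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^s}).$$
Flipping an entry changes by $2\delta$ the value of each alternative that uses it, and leaves the others unchanged. By the chain rule, each divergence is at most $2\delta^2/\sigma^2$ times the expected number, under $\mathbb P_\omega$, of shown alternatives that use entry $s$.

Every alternative uses exactly $p$ entries. Hence $\mathcal I\le2np\delta^2/\sigma^2=2n\rho^2/\sigma^2$, however the subsets are chosen.

One of the two terms of $\varepsilon_\infty$ is at least $\varepsilon_\infty/2$. If it is $D/n$, the first bound gives (B1). If it is $(D\sigma^2/n)^{1/3}$, the second does. This proves Theorem 3.2. ∎

## References

Afsharrad, A., Zhou, R., Viano, L., Lall, S. and Ghavamzadeh, M. (2026). Beyond binary preferences: a principled framework for reward modeling with ordinal feedback. arXiv:2603.02232.

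Barbati, M., Greco, S. and Lami, I. M. (2024). The Deck-of-cards-based Ordinal Regression method and its application for the development of an ecovillage. *European Journal of Operational Research* 319.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 65.

Chen, J. and Yuan, M. (2024). Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

Corrente, S., Greco, S. and Zappalà, S. (2025). Deck of cards method for hierarchical, robust and stochastic ordinal regression. arXiv:2405.04313.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

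Figueira, J. R., Greco, S. and Słowiński, R. (2009). Building a set of additive value functions representing a reference preorder and intensities of preference: GRIP method. *European Journal of Operational Research* 195.

Figueira, J. R. and Roy, B. (2002). Determining the weights of criteria in the ELECTRE type methods with a revised Simos' procedure. *European Journal of Operational Research* 139.

Greco, S., Mousseau, V. and Słowiński, R. (2008). Ordinal regression revisited: multiple criteria ranking using a set of additive value functions. *European Journal of Operational Research* 191.

Grillo, M., Kotłowski, W. and Kadziński, M. (2025). Ordinal regression meets online learning. *European Journal of Operational Research*.

Grillo, M. and Zappalà, S. (2026). Bayesian Deck-of-cards-based Ordinal Regression with sequential preference elicitation. arXiv:2609.23212.

Hajek, B., Oh, S. and Xu, J. (2014). Minimax-optimal inference from partial rankings. arXiv:1406.5638.

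Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Jacquet-Lagrèze, E. and Siskos, J. (1982). Assessing a set of additive utility functions for multicriteria decision-making, the UTA method. *European Journal of Operational Research* 10.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

Liu, S., Pan, Y., Chen, G. and Li, X. (2024). Reward modeling with ordinal feedback: wisdom of the crowd. arXiv:2411.12843.

Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Ru, Z., Liu, J., Kadziński, M. and Liao, X. (2022). Bayesian ordinal regression for multiple criteria choice and ranking. *European Journal of Operational Research* 299.

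Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* 26.

Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *Journal of Machine Learning Research* 17.

Shah, N. B. and Wainwright, M. J. (2018). Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research* 18.

Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review* 34.

Villemaud, O., Sankagiri, S. and Grossglauser, M. (2025). Ranking items from discrete ratings: the cost of unknown user thresholds. arXiv:2510.01871.

Xu, S., Zhang, J. and Wang, J. (2025). When less is more: binary feedback can outperform ordinal comparisons in ranking recovery. arXiv:2507.01613.
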